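# How Far Can a Filter Help? The Exact Phase Transition of Matrix Completion via Modified Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified nuclear norm (MNN) of Peng et al. is the nuclear norm of a spatially filtered pixel-by-band matrix. We determine how much the filter can improve exact completion from random entries. We consider periodic convolutions of bounded support and tall matrices whose rank is a fixed fraction $\delta$ of the number of bands, under an incoherence condition. We obtain three results. (1) Every filter has a sharp phase transition, located by averaging a cost profile against the spectrum of the filtered data. The profile solves a Riccati equation. (2) The harmonic mean of the profile is asymptotically the same for all filters. (3) For Gaussian band factors and stationary Gaussian images with continuous positive spectral density $S$, no fixed filter multiplies the tolerable fraction of missing entries by more than $\frac12\big(1+\sqrt{\int S\int S^{-1}}\big)$. Explicit filters approach this factor as $\delta\to1$. We also give piecewise constant images on which the difference and Sobel filters are strictly worse than no filter, while small perturbations of them approach the limit that holds for all operators.

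*Index Terms:* Modified nuclear norm, matrix completion, phase transition, filter design.

## I. Introduction

The nuclear norm (NN) completes an incoherent low-rank matrix from few entries [2]–[4], and the optimal order of the sample size is now known [5]. To exploit the smoothness of images as well, correlated total variation applies NN to gradient maps [6], [7]. Peng et al. [1] extended this idea to

$$\|X\|_{\rm MNN}=\|AX\|_*,$$

where $A$ is a convolution such as a difference, Sobel or Laplacian operator. They report larger recovery regions than for NN, and suggest that adapting $A$ to the data could enlarge them further.

Existing theory cannot say how far this goes. For an $n\times d$ matrix of rank $r$, the completion bound stated in [1] does not involve $A$. It also exceeds $nd$ when $r$ is proportional to $d$, which is the regime of the phase diagrams in [1]. Results for diagonal weights [8] and non-orthogonal bases [9] are sufficient conditions that hold up to constants. Exact transitions are known for Gaussian measurements [10], [11], but these have no spatial structure. In the proportional regime a filter changes precisely the constants. Our contributions are as follows.

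**Theory:** For tall incoherent matrices of proportional rank, we locate the transition of MNN completion for every kernel of bounded support. The operator may be singular, and its symbol may vanish on whole curves, as the Sobel symbol does.

**Limits:** We prove a conservation law and an explicit lower bound on the sampling rate. The bound is asymptotically tight at high rank.

**Operator:** For stationary Gaussian images we find the best filter in the high-rank limit. Its squared frequency response is a positive combination of those of the identity and the whitening filter.

Several ideas in the proofs have earlier sources. Our Riccati equation is a matrix form of Bruggeman's effective-medium equation [12], and has the form of an operator-valued subordination equation [14]. Lemma 6 follows the pattern of the Hashin–Shtrikman variational bounds [13]. Asymptotic freeness of random diagonal matrices from incoherent ones appears in [15], [16]; we prove the operator-valued estimate that we need. The golfing scheme is due to Gross [4], and averaging over auxiliary batches is also used in [5]. We do not use the recovery theorems of [1].

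## II. Phase Transition of the Modified Nuclear Norm

### A. Motivations

A dual certificate for MNN is a matrix $Z$ such that $A^TZ$ vanishes on the missing entries. Let $\omega$ be the set of observed pixels in one band, and put

$$P=\text{the orthogonal projection onto }\{z:\ A^Tz\text{ is supported on }\omega\}.$$

Each column of $Z$ must lie in an independent copy of $\operatorname{ran}P$. Unlike a random coordinate subspace, this subspace favors some frequencies over others. The cost profile below measures that preference.

### B. Theoretical Guarantees

*1) Models:* The rows of $X_0\in\mathbb R^{n\times d}$ are indexed by the pixels $\mathbb Z_{h_1}\times\mathbb Z_{h_2}$, so $n=h_1h_2$. Each entry belongs to $\Omega$ independently with probability $p$. The MNN-MC model is

$$\min_X\|AX\|_*\quad\text{s.t.}\quad \mathcal P_\Omega X=\mathcal P_\Omega X_0.\tag{1}$$

It *recovers* $X_0$ if $X_0$ is its unique solution, and *fails* if $X_0$ is not a solution.

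Let $AX_0=U\Sigma V^T$ be a compact SVD of rank $r$, and set
$$\delta=r/d,\qquad E=UV^T,\qquad Q=VV^T.$$
Write $T_k$ for the spatial shift $(T_kY)_i=Y_{i+k}$.

*2) Assumptions:* Fix an integer $s\ge1$ and $\eta\in(0,1/4)$. Put $\epsilon=(\log n)^{-C_0}$, where $C_0=C_0(s,\eta)$ is a large constant. Throughout, $n\ge n_0(s,\eta)$.

**Assumption 1 (Operator and Regime).** $A$ is periodic convolution with a real kernel $a$ supported in $\{-s,\dots,s\}^2$, normalized by $\sum a_k^2=1$. Moreover, $\min(h_1,h_2)\ge1/\epsilon$, $\ \eta\le\delta\le p-\eta$, and $p\le1-\eta$.

Rescaling $A$ does not change (1). We write $b(\xi)=|\hat a(\xi)|^2$, and $\operatorname{avg}$ for the mean over the $n$ frequencies. Thus $\operatorname{avg}b=1$.

**Assumption 2 (Shift Incoherence).** With $\gamma_k=\operatorname{tr}(U^TT_kU)/d$,
$$\max_i\|U^Te_i\|\le\epsilon,\qquad \max_{k,j,j'}\big|(E^TT_kE-\gamma_kI)_{jj'}\big|\le\epsilon .$$

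The first condition forces $r\le\epsilon^2n$, so the matrix is tall. For $k=0$, the second is a strong incoherence condition of the type used in [3]. It is automatic for the Gaussian band factors used in the simulations of [1].

**Proposition 1.** Let $X_0=LG^T$, where $L\in\mathbb R^{n\times r}$ is fixed, $AL$ has rank $r<d\le n$, and $G\in\mathbb R^{d\times r}$ is standard Gaussian.

(a) For an absolute constant $C_1$, the second condition of Assumption 2 holds with probability at least $1-n^{-10}$ once $d\ge C_1\epsilon^{-2}\log n$.

(b) If $d\to\infty$ and $p<\lim r/d$, then (1) fails with probability tending to one. This holds for every matrix $A$.

*3) Main Results:* With $+$ denoting the pseudoinverse, consider the equation

$$M^{-1}=\mathbb E\,(PM'P)^+,\qquad M'=(1-\delta)I+\delta M.\tag{2}$$

It involves only $a$, $p$, $\delta$ and the image size.

**Theorem 1 (Cost Profile).** Under Assumption 1, equation (2) has a unique positive definite solution $M$. It is a convolution, and its symbol $\hat M$ has the following properties.

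(a) *Conservation law:* $\displaystyle\operatorname{avg}\frac1{\hat M}=\frac{p-\delta}{1-\delta}+O(n^{-10})$.

(b) *Lower bound:* $\hat M\ge1+c_-b$, where
$$c_0=\frac{1-p}{p-\delta},\qquad c_-=\delta c_0+\frac{1-p}{p}\Big(\operatorname{avg}\frac b{1+\delta c_0b}\Big)^{-1}\ge c_0 .$$

(c) *Upper bound:* $\hat M\le(1+o(1))(1+c_+b)$ as $n\to\infty$, with $c_+=c_+(s,\eta)$. For each fixed $\tau>0$ there is $\tau'(s,\tau)>0$ such that one may take $c_+=(1+\tau)\frac{1-p}{1-\delta}$ whenever $1-p\le\tau'(1-\delta)$.

**Theorem 2 (MNN-MC Phase Transition).** Let Assumptions 1 and 2 hold, and put
$$\Theta=\frac1d\operatorname{tr}(U^TMU).$$
With probability at least $1-n^{-10}$, model (1) recovers $X_0$ if $\Theta\le1-1/\log n$, and fails if $\Theta\ge1+1/\log n$.

**Remark 1.** The number $\Theta/\delta$ is the average of $\hat M$ against the normalized power spectrum of $U$. By the conservation law, a filter that lowers the cost at some frequencies must raise it at others.

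Our benchmark is $A=I$. There $M=\frac{1-\delta}{p-\delta}I$, and the transition is at $p=2\delta-\delta^2$, the tall limit of the Gaussian curve in [10].

**Remark 2.** The failure bound carries over to the MNN-RPCA model of [1]. Corrupt the entries outside $\Omega$ by a matrix $S_0$ with symmetric random signs. Suppose $X_0$ is optimal for both $S_0$ and $-S_0$. Adding the two first-order conditions, in directions supported outside $\Omega$, shows that $X_0$ solves (1). Hence, when $\Theta\ge1+1/\log n$, MNN-RPCA is exact with probability at most $\frac12+n^{-10}$, for any weight $\lambda$.

### C. The Best Transformation Operator

The bounds in Theorem 1 reduce the comparison of filters to one number. Define

$$\rho_n=\frac{\|A^TU\|_F^2}{r},\qquad p_\rho(\delta)=1-\frac{(1-\delta)^2}{1-\delta+\rho\delta}.$$

Note that $p_1(\delta)=2\delta-\delta^2$ and $p_0(\delta)=\delta$.

**Corollary 1.** Fix a kernel and let $n\to\infty$, with $r/d\to\delta\in(0,1)$ and $\rho_n\to\rho>0$. Suppose that $\min(h_1,h_2)\ge n^c$ and that Assumption 2 holds with $n^{-c}$ in place of $\epsilon$, for some $c>0$. Then, with probability tending to one:

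(a) Model (1) fails for each $p<p_\rho(\delta)$. If $b$ is not constant, it also fails for some $p>p_\rho(\delta)$.

(b) For each $t<1/\rho$ there is $\delta_0(s,\rho,t)<1$ such that, if $\delta>\delta_0$, model (1) recovers $X_0$ whenever $1-p\le t(1-\delta)^2$.

Thus, as $\delta\to1$, the largest tolerable missing fraction is $(1+o(1))(1-\delta)^2/\rho$. We can now optimize over the filter. Integrals are taken over the frequency torus with total mass one.

**Theorem 3 (Optimal Filter).** Let $S$ be continuous, even and positive, and put $\kappa=\int S\int S^{-1}$. Let $X_0=LG^T$, where $G$ is standard Gaussian and the columns of $L$ are independent centered periodic Gaussian fields with spectral density $S$, independent of $G$. Let $h_1=h_2\to\infty$, $\ n^c\le d\le n^{1-c}$ for some $c>0$, and $r/d\to\delta\in(0,1)$. Put
$$\rho_*=\frac2{1+\sqrt\kappa}.$$
Then, with probability tending to one:

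(a) For every fixed finite kernel and every $\delta$, model (1) fails for each $p<p_{\rho_*}(\delta)$. In particular, it fails if $1-p>\frac{1+\sqrt\kappa}2(1-\delta)^2$.

(b) For each $t<\frac{1+\sqrt\kappa}2$ there are a finite kernel and $\delta_0<1$ such that, if $\delta>\delta_0$, model (1) recovers $X_0$ whenever $1-p\le t(1-\delta)^2$. The kernel is obtained by approximating the response
$$b_*\ \propto\ \frac1{\sqrt{\int S}}+\frac{1/S}{\sqrt{\int S^{-1}}}.$$

**Remark 3.** For white images $\kappa=1$, so no filter improves on NN at any $\delta$. For every other $S$, some filter does improve on it at high rank. The whitening response $b\propto1/S$ gives $\rho=1$, and hence no gain.

## III. Piecewise Constant Examples

### A. Data Generation

Let $h_1=h_2$, $d=\lfloor\sqrt n\rfloor$ and $r/d\to\delta$. Take $X_0=LG^T$ with $G$ Gaussian. The columns of $L$ are indicators of axis-parallel squares of side $\lfloor n^{1/8}\rfloor$, at mutual distance greater than $4s$.

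For every kernel considered below, the columns of $AL$ have disjoint supports and, after normalization, entries $O(n^{-1/16})$. With Proposition 1(a), this gives the hypotheses of Corollary 1.

For an unnormalized kernel and one indicator $f$,
$$\rho=\lim\frac{\|A^TAf\|^2}{\|a\|_2^2\,\|Af\|^2}.$$
When the taps sum to zero, the corners are negligible. It then suffices to compute the responses across a straight edge, listed here up to sign.

| Kernel | $\Vert a\Vert_2^2$ | $Af$ | $A^TAf$ | $\rho$ |
|---|---|---|---|---|
| Forward difference | 2 | $(1)$ | $(1,-1)$ | $1$ |
| Central difference | 2 | $(1,1)$ | $(1,1,-1,-1)$ | $1$ |
| Horizontal Sobel | 12 | $4(1,1)$ | $16(1,1,-1,-1)$ | $8/3$ |
| Diagonal Sobel | 12 | $3(1,1)$ | $9(1,1,-1,-1)$ | $3/2$ |
| Laplacian, 4 neighbors | 20 | $(1,-1)$ | $(1,-3,3,-1)$ | $1/2$ |
| Laplacian, 8 neighbors | 72 | $3(1,-1)$ | $9(1,-3,3,-1)$ | $5/4$ |

### B. Result Analysis

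**Classical operators.** By Corollary 1(a), the five kernels with $\rho\ge1$ need strictly more samples than NN, at every $\delta$. By Corollary 1(b), the 4-neighbor Laplacian tolerates asymptotically twice as many missing entries as NN when $\delta\to1$.

**Reaching the limit.** Suppose the normalized taps sum to $\sigma\ne0$. The interior of the square now dominates, so $\rho=\sigma^2$. Theorem 1(c) gives
$$\Theta\le\delta(1+c_+\sigma^2)+o(1),$$
where $c_+$ does not depend on the kernel. Hence, for every $p>\delta$, adding a small enough nonzero constant to the central tap of any kernel in the table yields exact recovery. By Proposition 1(b), no operator succeeds for $p<\delta$.

These statements concern exact recovery in the limit. The diagrams in [1] accept a 5% error at one finite size, so the two do not conflict.

## IV. Conclusion

For tall incoherent matrices of proportional rank, a filter acts on MNN completion through one cost profile with a fixed harmonic mean. This gives the exact transition, a ceiling on the gain for stationary Gaussian images, and filters that approach the ceiling at high rank. We have not determined the optimal filter at intermediate $\delta$, or the exact transition for Robust PCA.

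## Appendix A. Mathematical Prerequisites

The symbol $\Lambda$ denotes a quantity at most $(\log n)^c$, where $c$ depends on $s$ and $\eta$ but not on $C_0$. It may change between occurrences. Only finitely many exponents occur, so we fix $C_0$ last, making every $\Lambda\epsilon\le(\log n)^{-2}$. Assumption 2 implies $d\le n$.

We write $\|\cdot\|$ for the spectral norm, and $\|H\|_2^2=\mathbb E\|H\|_F^2$ for a random matrix or vector. Put $\alpha=2s+1\ge\|A\|$ and
$$Q^\perp=I-Q,\qquad\mathcal R=\mathcal P_{\Omega^c},\qquad\mathcal BH=(I-UU^T)AHQ^\perp .$$
For a set $C$ of columns, $\iota_C$ is the coordinate embedding and $Q_{CC}=\iota_C^TQ\iota_C$. Assumption 2 gives $\|Q_{CC}-\delta I\|\le|C|\epsilon$.

By the subdifferential formula for the nuclear norm [18], the directional derivative of $\|AX\|_*$ at $X_0$ in direction $H$ is

$$\langle E,AH\rangle+\|\mathcal BH\|_*.\tag{3}$$

**Lemma 1.** There is $D=D(s)$ with the following property. If $\sqrt{16s\epsilon}\le\beta\le1/2$, there is a convolution $\Psi$, whose kernel has $\ell_1$ norm at most $\beta^{-D}$, such that $\Pi=I-A^T\Psi$ satisfies $0\preceq\Pi\preceq I$ and $\|\Pi e_i\|\le\beta$.

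*Proof.* Let a polynomial of degree at most $2s$ have a coefficient of modulus at least $c$. By Lagrange interpolation, it cannot be smaller than $c(\tau/2)^{2s}/(2s+1)$ at $2s+1$ points of the unit circle that are pairwise $\tau$-separated. Its sublevel set is therefore covered by $2s$ discs of radius $\tau$. These contain at most a fraction $4s\tau$ of the roots of unity of any order at least $1/\tau$.

The kernel has a tap of modulus at least $1/\alpha$. Applying the bound in each variable in turn gives $|\hat a|\ge c_s\tau^{4s}$ outside a fraction $8s\tau$ of the frequencies.

Take $\tau=\beta^2/(16s)$ and $k=\lceil\alpha^2c_s^{-2}\tau^{-8s}\log(2/\beta)\rceil$, and set
$$\Psi=\alpha^{-2}A\sum_{t<k}(I-\alpha^{-2}A^TA)^t .$$
Then $\Pi=(I-\alpha^{-2}A^TA)^k$, and $\|\Pi e_i\|^2\le\beta^2/2+\beta^2/4$. The kernel of $\Psi$ has radius at most $2sk$ and $\ell_2$ norm at most $k$. Its $\ell_1$ norm is thus at most $(4sk+1)k$. ∎

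Expand a random matrix as $H=\sum_K\hat H(K)\chi_K$. Here $K$ ranges over sets of entries, and $\chi_K$ is the product of their standardized sampling indicators. The *degree* of $H$ is the largest $|K|$ that occurs.

**Lemma 2.** For $1\le m\le\Lambda$ there is a deterministic orthogonal projection $\mathcal E$, with $\|\mathcal EY\|_F\le\Lambda\|\mathcal BY\|_F$ for all $Y$, such that every $H$ of degree at most $m$ satisfies
$$\tfrac\eta8\|H\|_2\le2\|\mathcal P_\Omega H\|_2+\|\mathcal E(H-\mathbb EH)\|_2 .$$

*Proof.* Apply Lemma 1 with $\beta=\eta/(8\sqrt m)$. Every matrix $Y$ decomposes as
$$Y=YQ+\Pi YQ^\perp+\Psi^TUU^TAYQ^\perp+\Psi^T\mathcal BY .$$
The rows of $\Psi^TU$ have norm at most $\beta^{-D}\epsilon$. Hence, for $|K|\le m$,
$$\|\mathcal P_KY\|_F\le\big(\sqrt{\delta+m\epsilon}+\sqrt m\,\beta+\alpha\sqrt m\,\beta^{-D}\epsilon\big)\|Y\|_F+\beta^{-D}\|\mathcal BY\|_F .$$
Since $\sqrt p-\sqrt\delta\ge\eta/2$, the bracket is at most $\sqrt p-\eta/4$.

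Let $\mathcal E$ project onto the right singular vectors of $\mathcal B$ with singular value at least $\eta\beta^D/8$. Applying the last bound to $Y-\mathcal EY$ gives

$$\|\mathcal P_KY\|_F\le(\sqrt p-\eta/8)\|Y\|_F+\|\mathcal EY\|_F.\tag{4}$$

For an entry $e$, let $H_e^1$ and $H_e^0$ be the values of $H_e$ when $e$ is forced into and out of $\Omega$. Put $g_e=\sqrt{p(1-p)}\,(H_e^1-H_e^0)$. The triangle inequality gives
$$\|g\|_2\ge\sqrt p\,\|\mathcal RH\|_2-\sqrt{1-p}\,\|\mathcal P_\Omega H\|_2\ge\sqrt p\,\|H\|_2-2\|\mathcal P_\Omega H\|_2 .$$
On the other hand, $\|g\|_2^2=\sum_{K\ne\emptyset}\|\mathcal P_K\hat H(K)\|_F^2$. Bound each term by (4) and apply Minkowski's inequality. ∎

**Lemma 3.** There is $\Lambda_0\le\Lambda$ such that, with probability at least $1-n^{-100}$,

$$\|H\|_F\le\Lambda_0\|\mathcal BH\|_F\quad\text{for all }H=\mathcal RH.\tag{5}$$

Under Assumption 1 alone, the same holds for a single column, with $A$ in place of $\mathcal B$.

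*Proof.* Put $g_0=\eta^2/640$ and $m=\lceil204g_0^{-1}\log n\rceil$, and let $\mathcal K=(\mathcal P_\Omega+\mathcal E)/2$. By Lemma 2, $\mathbb E\langle H,\mathcal KH\rangle\ge g_0\|H\|_2^2$ for $H$ of degree at most $m$. Since $0\preceq\mathcal K\preceq I$, it follows that
$$\|(I-\mathcal K)H\|_2^2\le(1-g_0)\|H\|_2^2 .$$
Each application of $\mathcal K$ raises the degree by at most one. Starting from each matrix unit, we obtain $\mathbb E\operatorname{tr}(I-\mathcal K)^{2m}\le n^2(1-g_0)^m$.

By Markov's inequality, $\mathcal K\succeq g_0/4$ except with probability $n^2(1-g_0/2)^m\le n^{-100}$. For $H=\mathcal RH$ this says $\|\mathcal EH\|_F^2\ge(g_0/2)\|H\|_F^2$, which proves (5).

For one column, run both proofs with $Q=0$ and $U=0$. ∎

If $A^Tz$ is small outside $\omega$, then $z$ is close to $\operatorname{ran}P$. Indeed, $\|z-Pz\|$ is the supremum of $\langle z,Ah\rangle/\|Ah\|$ over $h$ vanishing on $\omega$. So, on the event of Lemma 3,

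$$\|z-Pz\|\le\Lambda\|(A^Tz)_{\omega^c}\|.\tag{6}$$

## Appendix B. The Proof of the Cost Profile Theorem

Write $\|z\|_B^2=z^TBz$. For a random $B\succeq0$ with $\mathbb EB^+\succ0$, completing the square gives

$$\min\{\mathbb E\|z\|_B^2:\ z\in\operatorname{ran}B,\ \mathbb Ez=x\}=x^T(\mathbb EB^+)^{-1}x.\tag{7}$$

Allowing $z$ to depend on additional randomness does not change the minimum.

Define $\mathcal T(M)=[\mathbb E(PM'P)^+]^{-1}$. The inverse exists because $P=I$ with positive probability. By (7),

$$\|x\|^2_{\mathcal T(M)}=\min\{\mathbb E\|z\|_{M'}^2:\ z\in\operatorname{ran}P,\ \mathbb Ez=x\}.\tag{8}$$

Thus $\mathcal T$ is monotone and $\mathcal T(I)\succeq I$. It is also continuous and maps convolutions to convolutions.

### A. Construction of a Test Vector

Fix a small $\lambda>0$ with $p\ge2\lambda$, and put $T=\lceil\log\log n\rceil$. Take independent Bernoulli masks $R_0,\dots,R_{T-1}$ with rates $p_0=p-\lambda$ and $p_t=\lambda2^{-t}$ for $t\ge1$. The rates sum to at most $p$, so the masks can be coupled to lie inside $\omega$.

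Let $\Psi_t,\Pi_t$ come from Lemma 1 with $\beta_t=\lambda^24^{-t}$. Given $y_0=y$, define
$$g_t=(R_t/p_t-I)y_t,\qquad y_{t+1}=-\Pi_tg_t,\qquad w=\sum_{t<T}\Psi_tg_t .$$
Then $\mathbb Ew=0$, and telescoping gives
$$y+A^Tw=\sum_{t<T}R_ty_t/p_t+y_T .$$
Given $y_t$, the coordinates of $g_t$ are independent and centered. Hence
$$\|y_{t+1}\|_2^2\le\frac{\beta_t^2}{p_t}\|y_t\|_2^2\le\lambda^38^{-t}\|y_t\|_2^2,\qquad\text{so}\qquad\|y_t\|_2^2\le\lambda^{3t}8^{-t(t-1)/2}\|y\|^2 .$$
Summing over $t$, we obtain

$$\|w\|_2^2\le v\|y\|^2,\qquad\|y+A^Tw\|_2^2\le u\|y\|^2,\tag{9}$$

with $v=v(s,\lambda)$ and $u=((p-\lambda)^{-1/2}+O(\lambda))^2$. For $\lambda=\lambda(\eta)$ small, $\delta u\le1-\eta/2$.

The part of $y+A^Tw$ outside $\omega$ comes only from $y_T$. Its $\|\cdot\|_2$ norm, divided by $\|y\|$, is smaller than any fixed power of $1/\log n$. Also, $\|w\|\le n^{o(1)}\|y\|$ always.

For $p$ near one we use a sharper construction. Write $\omega$ as a union of independent sets with rates $p'$ and $2\lambda$, where $1-p'=(1-p)/(1-2\lambda)$. Let $R$ be the mask of the first set and $g=(R/p'-I)y$.

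The part of $y+A^TAg$ outside the first set is $y'=(I-R)(A^TA-I)g$. Since $A^TA-I$ has zero diagonal,
$$\|y'\|_2^2\le\alpha^4(1-p')^2\|y\|^2/p' .$$
Let $w$ be $Ag$ plus the previous construction applied to $y'$ and the second set. All the properties above persist, now with

$$v=\frac{1-p'}{p'}+O_{s,\lambda}\big((1-p')^2\big),\qquad u=1+\alpha^2v.\tag{10}$$

### B. Existence, Uniqueness and Upper Bound

For either construction, take $y=A^Tx$ and $z=x+w$. By (6), $\|z-Pz\|_2=o(1)\|x\|$. In particular, the linear map $x\mapsto\mathbb EPz$ equals $I+o(1)$.

Put $c=v/(1-\delta u)$ and $M_1=(1+\tau_1)(I+cAA^T)$, for a fixed $\tau_1>0$. By (9),
$$\mathbb E\|z\|_{M_1'}^2\le(1+\delta\tau_1)\|x\|^2+(1+\tau_1)(v+\delta cu)\|y\|^2=\|x\|_{M_1}^2-(1-\delta)\tau_1\|x\|^2 .$$
Choose $x$ so that $\mathbb EPz$ is a prescribed vector, and use $Pz$ in (8). The last term absorbs the $o(1)$ errors, so $\mathcal T(M_1)\preceq M_1$ for large $n$.

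The iterates $\mathcal T^k(I)$ therefore increase to a convolution $M$ that solves (2), with $I\preceq M\preceq M_1$. Since $\tau_1$ is arbitrary, this proves the first claim of (c). The second follows from (10) by choosing first $\lambda$ and then $\tau'$ small.

Suppose $M$ and $N$ are positive definite solutions, and that the least $t$ with $M\preceq tN$ exceeds one. Then $M'\preceq(1-\delta)I+\delta tN\preceq t'N'$ for some $t'<t$. By (8), $M\preceq t'N$, a contradiction. Hence $M\preceq N$, and by symmetry $M=N$.

### C. Conservation Law and Lower Bound

Multiply (2) by $M'$ and take traces:
$$(1-\delta)\operatorname{tr}M^{-1}+\delta n=\mathbb E\operatorname{rank}P .$$
On the event of Lemma 3, $\operatorname{rank}P=|\omega|$. This proves (a).

For (b), suppose $M\succeq I+cAA^T$ with $c\ge0$. Then $M'\succeq B:=I+\delta cAA^T$. Let $z$ be admissible in (8), and let $\hat z(i)$ be its coefficient at the standardized indicator of pixel $i$. Since $(A^Tz)_i=0$ whenever $i\notin\omega$,
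$$\langle Ae_i,\hat z(i)\rangle=\sqrt{(1-p)/p}\;(A^Tx)_i .$$
The Bessel and Cauchy–Schwarz inequalities give
$$\mathbb E\|z\|_B^2\ge\|x\|_B^2+\sum_i\|\hat z(i)\|_B^2\ge\|x\|_B^2+\frac{1-p}{p}\cdot\frac{\|A^Tx\|^2}{e_0^TA^TB^{-1}Ae_0}.$$
Thus $M\succeq I+\phi(c)AA^T$, where
$$\phi(c)=\delta c+\frac{1-p}p\Big(\operatorname{avg}\frac b{1+\delta cb}\Big)^{-1}\ge\frac{1-p+\delta c}p$$
by Jensen's inequality. Iterating from $c=0$ gives $M\succeq I+c_0AA^T$. One more step gives $c_-=\phi(c_0)\ge c_0$. ∎

## Appendix C. The Proof of the Phase Transition Theorem

We construct an approximate least-squares certificate $E+W$ and show that $W^TW\approx\frac{\Theta-\delta}{1-\delta}Q^\perp$. Both halves of the theorem follow from this.

### A. Construction of Dual Variables

Put $\mathcal LH=A^TAHQ^\perp$ and $k_0=\lceil100\alpha^2\Lambda_0^2\log n\rceil$. Define
$$\mathcal S=\mathcal R(I-\alpha^{-2}\mathcal L)\mathcal R,\qquad\mathcal N=\alpha^{-2}\sum_{t<k_0}\mathcal R\mathcal S^t,\qquad\mathcal GY=Y-A\,\mathcal N(A^TY)\,Q^\perp .$$
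Then $\|\mathcal G\|\le\Lambda$, $\ (\mathcal GY)Q=YQ$, and $\mathcal RA^T\mathcal GY=\mathcal S^k(A^TY)$ with $k=k_0$. On the event (5),

$$\|\mathcal RA^T\mathcal GY\|_F\le\alpha n^{-100}\|Y\|_F\quad\text{for all }Y.\tag{11}$$

For deterministic $Y$ it follows that $\|\mathcal RA^T\mathcal GY\|_2\le2\alpha n^{-50}\|Y\|_F$. Set
$$H_0=\mathcal N(A^TE),\qquad W=-AH_0Q^\perp,\qquad Z=\mathcal GE=E+W .$$

Consider an operator $\mathcal F$ that is a translation-equivariant function of i.i.d. variables attached to the pixels. Call it *local of range $\ell$* if its block $\mathcal F_{ii'}$, which maps row $i'$ to row $i$, has two properties:

- It vanishes when $|i-i'|_\infty>\ell$.
- It depends only on variables within distance $\ell$ of both $i$ and $i'$.

The operator $\mathcal G$ is local of range $\ell=2sk_0$.

**Lemma 4.** Let $\mathcal F$ be local, with range and norm at most $\Lambda$. Let $Y,Y'$ be deterministic, with at most $n$ columns, spectral norms at most $1$ and row norms at most $\epsilon$. Then $F=\mathcal FY$ satisfies $\|\mathbb EF^TF\|\le\Lambda$. Moreover, with probability at least $1-n^{-100}$,
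$$\|F^TF-\mathbb EF^TF\|+\|Y'^T(F-\mathbb EF)\|\le\Lambda\epsilon .$$

*Proof.* Let $\ell'$ be the range. The rows $f_i=\sum_{|k|_\infty\le\ell'}\mathcal F_{i,i+k}y_{i+k}$ have norm at most $\Lambda\epsilon$. For a unit vector $x$, stationarity gives
$$\mathbb E\|Fx\|^2\le\Lambda\sum_{|k|_\infty\le\ell'}\mathbb E\|Y\mathcal F_{0,k}^Tx\|^2\le\Lambda .$$

Split the pixels into at most $(4\ell'+1)^2$ classes, each with mutual distances greater than $2\ell'$. Within a class the rows are independent.

The matrix Bernstein inequality [17, Thm. 1.6] concerns independent centered $d_1\times d_2$ matrices $X_i$ of norm at most $R$. With $\sigma^2=\max(\|\sum\mathbb EX_iX_i^T\|,\|\sum\mathbb EX_i^TX_i\|)$, it states that
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{\sigma^2+Rt/3}\Big).$$
Apply it in each class to the centered versions of $f_if_i^T$ and $y_i'f_i^T$. In both cases $R,\sigma^2\le\Lambda\epsilon^2$. ∎

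### B. Isotropy of the Dual Variables

**Lemma 5.** (a) There is a symmetric convolution $J$ of radius at most $\ell$, with $\Lambda^{-1}I\preceq J\preceq\Lambda I$, such that for all deterministic $Y$,
$$\|\mathbb E\mathcal GY-YQ-JYQ^\perp\|\le\Lambda\epsilon\|Y\| .$$

(b) There is a scalar $\theta$ with $\|\mathbb EW^TW-\theta Q^\perp\|\le\Lambda\epsilon$.

*Proof.* Put $m=5k_0$. Call an operator *split* if it has the form $Y\mapsto BYQ+B'YQ^\perp$ with deterministic $B,B'$. Then $\mathcal G$ is a sum of $k_0+1$ signed words. Each word has at most $2k_0+1$ factors, and each factor is $\mathcal R$ or a split contraction.

*Step 1: a perturbation of $Q$.* For $1\le|C|\le m$, write $\iota=\iota_C$ and put
$$\Phi=Q\iota\,(Q_{CC}/\delta)^{-1/2}+Q^\perp\iota\,\big((I-Q_{CC})/(1-\delta)\big)^{-1/2}.$$
This is an isometry with $\Phi^TQ\Phi=\delta I$ and $\|\Phi-\iota\|\le\Lambda\epsilon$.

Let $O$ be the orthogonal polar factor of $\Phi\iota^T+(I-\Phi\Phi^T)(I-\iota\iota^T)$. Then $O\iota=\Phi$ and $\|O-I\|\le\Lambda\epsilon$. So $Q^{(C)}=O^TQO$ is a projection within $\Lambda\epsilon$ of $Q$, and its $C\times C$ block is exactly $\delta I$. For all other $C$, put $Q^{(C)}=Q$.

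Decompose a random matrix orthogonally as $F=\sum_CF_C$, where $F_C$ collects the terms $\hat F(K)\chi_K$ whose set $K$ meets exactly the columns $C$. Define
$$\tilde{\mathcal Q}F=\sum_CF_CQ^{(C)} .$$
This is an orthogonal projection for $\|\cdot\|_2$, and it commutes with deterministic left multiplications. Replacing $Q$ by $\tilde{\mathcal Q}$ in a word of at most $m$ contractions changes the word by at most $\Lambda\epsilon$.

*Step 2: reduction of words.* Let $\mathbb E_j$ denote expectation over the sample $\Omega_j$ in column $j$. Define two spaces:

- $\mathbb I$ consists of the $F$ whose $j$th column has $\mathbb E_j$-mean zero for every $j$. Equivalently, each $F_C$ is supported in the columns $C$.
- $\mathbb I^\perp$ consists of the $F$ whose $j$th column does not depend on $\Omega_j$, for every $j$.

Let $\mathbb I_m\subset\mathbb I$ be the part with $F_C=0$ for $|C|>m$. By Step 1, $\mathcal Q^\circ=\tilde{\mathcal Q}-\delta$ maps $\mathbb I_m$ into $\mathbb I^\perp$.

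A *column operator* multiplies column $j$ by $B(\Omega_j)$, with the same matrix function $B$ for all $j$. These operators form an algebra containing $\mathcal R$ and the deterministic left multiplications. Each raises the largest $|C|$ by at most one. A centered one, meaning $\mathbb EB=0$, maps $\mathbb I^\perp$ into $\mathbb I$.

Take a modified word with at most $m$ factors $\mathcal R$, and expand it by the following rules:

1. Write each power of $\tilde{\mathcal Q}$ as a combination of $I$ and $\mathcal Q^\circ$.
2. Absorb deterministic left multiplications into a column operator, and merge adjacent column operators.
3. Write each column operator as its mean plus a centered part.

A resulting term either alternates between $\mathcal Q^\circ$ and centered column operators, or can be written with fewer column operators. By induction, the word is a modified split operator plus alternating words, each containing between $1$ and $m$ centered factors.

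Apply such an alternating word to a deterministic $Y\in\mathbb I^\perp$. After the first centered factor, it moves back and forth between $\mathbb I_m$ and $\mathbb I^\perp$, and it ends in $\mathbb I_m$ or $\mathcal Q^\circ\mathbb I_m$. The modified word therefore sends $Y$ to

$$BYQ+B'YQ^\perp+F_1+\tilde{\mathcal Q}F_2,\qquad F_1,F_2\in\mathbb I_m,\tag{12}$$

where $B,B'$ do not depend on $Y$. The last two terms have mean zero. So the expectation of the original word is within $\Lambda\epsilon$ of a split operator.

*Step 3: proof of (a).* By Step 2, $\mathbb E\mathcal G$ is within $\Lambda\epsilon$ of a split operator, as a map for the Frobenius norm. Since $(\mathcal GY)Q=YQ$, we may take $B=I$.

Fix a unit vector $x\in\ker Q$ and define $Jy=\mathbb E\,\mathcal G(yx^T)x$. Then $\|J-B'\|\le\Lambda\epsilon$. By locality, $J$ is a convolution of radius at most $\ell$. It is symmetric because $\mathcal N$ is self-adjoint.

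The error operator in (a) has the form $Y\mapsto\sum_{|k|_\infty\le\ell}T_kYN_k$ with $\|N_k\|\le\Lambda\epsilon$. This gives the bound in the spectral norm.

For positivity, let $\|y\|=1$, $Y=yx^T$ and $H=\mathcal N(A^TY)$. Since $(\mathcal GY)Q=0$,
$$y^TJy-\|\mathcal GY\|_2^2=\mathbb E\langle\mathcal GY,AHQ^\perp\rangle=\mathbb E\langle\mathcal RA^T\mathcal GY,H\rangle=O(n^{-40}).$$
We have $\mathcal P_\Omega H=0$, and $H$ has degree at most $m$. Lemma 2 thus gives
$$\|H\|_2\le\Lambda\|A(H-\mathbb EH)Q^\perp\|_2\le\Lambda\|\mathcal GY\|_2 .$$
Hence $1\le\|\mathcal GY\|_2+\alpha\|H\|_2\le\Lambda\|\mathcal GY\|_2$, and $y^TJy\ge\Lambda^{-1}$.

*Step 4: proof of (b).* Let $x\in\ker Q$ be any unit vector, and put $Y=e_0x^T$ and $F=\mathcal G^*Y$. The rows $f_k$ of $F$ vanish for $|k|_\infty>\ell$. By stationarity,
$$\mathbb E\|Wx\|^2=\mathbb E\sum_i\langle F,T_iE\rangle^2=\sum_{|k|_\infty,|k'|_\infty\le\ell}\mathbb E\,f_k^T(E^TT_{k'-k}E)f_{k'} .$$
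Write $E^TT_kE=(\gamma_k/\delta)Q+\Delta_k$. Then $\Delta_k=Q\Delta_kQ$ and $\|\Delta_k\|\le2$. By Assumption 2, the entries of $\Delta_k$ are at most $2\epsilon$ in modulus.

The terms containing $Q$ sum to $\langle Y,\mathbb E[\mathcal G\mathcal C\mathcal G^*]Y\rangle$, for a split operator $\mathcal C$ of norm at most $\Lambda$. By Step 2, this equals $\theta+O(\Lambda\epsilon)$ with $\theta$ independent of $x$.

For the remaining terms, let $\tilde F$ be $F$ computed with $\tilde{\mathcal Q}$. Since $YQ=0$, (12) gives $\tilde{\mathcal Q}\tilde F=\tilde{\mathcal Q}F'$ for some $F'\in\mathbb I_m$. By Step 1, $\delta\|F'\|_2^2=\|\tilde{\mathcal Q}F'\|_2^2\le\Lambda$. Therefore $\|FQ-F'Q\|_2\le\Lambda\epsilon$, and we may replace $F$ by $F'$ in these terms.

The components $F'_C$ are orthogonal and supported in the columns $C$. So
$$|\mathbb E\,f_k'^T\Delta_{k'-k}f'_{k'}|\le2m\epsilon\|F'\|_2^2\le\Lambda\epsilon .$$
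Thus $\mathbb E\|Wx\|^2=\theta+O(\Lambda\epsilon)$ uniformly in $x$. Since $WQ=0$, (b) follows. ∎

### C. The Size of the Dual Variables

**Lemma 6.** $\|Z\|_2^2=\operatorname{tr}(U^TMU)+O(\Lambda\epsilon d)$.

*Proof.* In this proof, $\|F\|_B^2=\mathbb E\operatorname{tr}(F^TBF)$ and $\bar F=\mathbb EF$. For any $F$ with columns $f_j$,

$$\sum_j\|\mathbb E_jf_j\|_B^2=\sum_C\big(\|F_C\|_B^2-\|F_C\iota_C\|_B^2\big).\tag{13}$$

Let $P_j$ be the copy of $P$ for column $j$. By (6) and (11), replacing each column $z_j$ by $P_jz_j$ changes $Z$ by $O(n^{-40})$ in $\|\cdot\|_2$. Recall also that $I\preceq M\preceq O(1)I$.

*Lower bound.* Apply (8) to each column, conditionally on the samples in the other columns:
$$(1-\delta)\|Z\|_2^2+\delta\|Z\|_M^2\ge\sum_j\|\mathbb E_jz_j\|_M^2-O(n^{-30}).$$
Since $ZQ=E$ is deterministic, $Z_C=Z_CQ^\perp$ for $C\ne\emptyset$. Hence $\|Z_C\iota_C\|_M^2\le(1-\delta+m\epsilon)\|Z_C\|_M^2$. By (13), the sum on the right is at least
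$$\|\bar Z\|_M^2+(\delta-m\epsilon)\big(\|Z\|_M^2-\|\bar Z\|_M^2\big).$$
Rearranging and using $\bar ZQ=E$ gives
$$\|Z\|_2^2\ge\|\bar Z\|_M^2-\Lambda\epsilon d\ge\|E\|_M^2-\Lambda\epsilon d .$$

*Upper bound.* Put $N=M^{-1}$. The Woodbury identity gives
$$(\delta P+(1-\delta)N)^{-1}=\frac{M-\delta M(PM'P)^+M}{1-\delta}.$$
By (2), the expectation of this matrix is $M$.

Let $F=Z+AH_0=E+AH_0Q$. Then $F=FQ$ and $P_jf_j=P_jz_j$. Applying (7) to each column gives
$$\delta\|Z\|_2^2+(1-\delta)\|F\|_N^2\ge\sum_j\|\mathbb E_jf_j\|_N^2 .$$
Now $\|F_C\iota_C\|_N^2\le(\delta+m\epsilon)\|F_C\|_N^2$. By (13), the right side is at least
$$\|\bar F\|_N^2+(1-\delta-m\epsilon)\big(\|F\|_N^2-\|\bar F\|_N^2\big).$$
Thus $\|Z\|_2^2\ge\|\bar F\|_N^2-\Lambda\epsilon d$.

Finally, (11) gives $\langle E,\bar F\rangle=\mathbb E\langle Z,F\rangle=\|Z\|_2^2+O(n^{-30})$. Therefore
$$\|Z\|_2^2\le2\langle E,\bar F\rangle-\|\bar F\|_N^2+\Lambda\epsilon d\le\|E\|_M^2+\Lambda\epsilon d .$$
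Since $\|E\|_M^2=\operatorname{tr}(U^TMU)$, the lemma follows. ∎

We have $\|Z\|_2^2=r+\operatorname{tr}\mathbb EW^TW$. Lemmas 4–6 therefore show that, with probability at least $1-n^{-100}$,

$$\Big\|W^TW-\frac{\Theta-\delta}{1-\delta}\,Q^\perp\Big\|\le\Lambda\epsilon.\tag{14}$$

### D. Failure above the Threshold

Let $\Theta\ge1+1/\log n$, and suppose (5) and (14) hold. Then all $d-r$ nonzero singular values of $W$ are at least $1+1/(3\log n)$.

By (11),
$$\langle E,AH_0\rangle=\langle Z-W,AH_0\rangle=\|W\|_F^2+O(n^{-90}).$$
Also $\|\mathcal BH_0\|_*\le\|W\|_*$. The derivative (3) in the feasible direction $-H_0$ is thus at most
$$\|W\|_*-\|W\|_F^2+O(n^{-90})<0 .$$
So $X_0$ is not a solution.

### E. Correction by the Golfing Scheme

For recovery we must also remove the component $U^TW$.

**Lemma 7.** With probability at least $1-n^{-40}$ there is $\bar Y$ such that
$$\bar YQ=0,\qquad\|\bar Y\|+\|\mathcal G\bar Y\|\le\Lambda\epsilon,\qquad\|U^T(W-\mathcal G\bar Y)\|_F\le n^{-50}.$$

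*Proof.* Put $t_0=\lceil100\log n\rceil$. We choose separated sets of pixels by Matérn thinning. Independently of $\Omega$ and of the other pixels, each pixel receives at most one label from $\{0,\dots,t_0\}$, each label having probability $[2(t_0+1)(4\ell+1)^2]^{-1}$. Let $I_t$ be the set of pixels with label $t$ that have no other labeled pixel within distance $2\ell$.

Each pixel lies in $I_t$ with the same probability $q\ge\Lambda^{-1}$. The operator $D_t=q^{-1}\operatorname{diag}(1_{I_t})$ is local and has mean $I$. Put $\Gamma=U^TJU\succeq\Lambda^{-1}I$. By Lemma 4, with probability at least $1-\Lambda n^{-100}$,

$$\|U^TJD_tU-\Gamma\|\le\Lambda\epsilon\quad\text{for all }t.\tag{15}$$

Condition on labels satisfying (15), and define
$$\Xi_0=U^TD_0W,\qquad Y_t=D_tU\Gamma^{-1}\Xi_{t-1},\qquad\Xi_t=\Xi_{t-1}-U^T\mathcal GY_t .$$
All these matrices vanish when multiplied on the right by $Q$. Lemma 5(a) gives $\|\mathbb EW\|\le\Lambda\epsilon$. So, by Lemma 4, $\|\Xi_0\|\le\Lambda\epsilon$ except with probability $n^{-100}$.

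The matrix $\Xi_{t-1}$ depends only on rows of $\Omega$ within distance $\ell$ of $I_0\cup\dots\cup I_{t-1}$. The blocks of $\mathcal G$ that act on $Y_t$ depend only on rows within distance $\ell$ of $I_t$. These two sets of rows are disjoint. Hence Lemmas 4 and 5(a) apply conditionally, with $Y_t$ treated as deterministic.

The spectral norm of $Y_t$ is at most $\Lambda\|\Xi_{t-1}\|$, and its row norms are at most $\Lambda\epsilon\|\Xi_{t-1}\|$. Except with probability $n^{-100}$, we get
$$\|\mathcal GY_t\|\le\Lambda\|\Xi_{t-1}\|,\qquad\|U^T\mathcal GY_t-U^TJY_t\|\le\Lambda\epsilon\|\Xi_{t-1}\| .$$
Together with (15), this yields $\|\Xi_t\|\le\Lambda\epsilon\|\Xi_{t-1}\|\le\|\Xi_{t-1}\|/e$.

Let $Y^\sharp=\sum_{t=1}^{t_0}Y_t$ if all these events occur, and $Y^\sharp=0$ otherwise. Then $\|Y^\sharp\|+\|\mathcal GY^\sharp\|\le\Lambda\epsilon$ always. The exceptional event has probability at most $\Lambda n^{-100}$, and $\|\Xi_0\|_F\le\Lambda\sqrt n$ always. Therefore
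$$\mathbb E\|\Xi_0-U^T\mathcal GY^\sharp\|_F\le n^{-90}.$$
Put $\bar Y=\mathbb E[Y^\sharp\mid\Omega]$. Since $\mathbb E[\Xi_0\mid\Omega]=U^TW$, the inequalities of Jensen and Markov finish the proof. ∎

### F. Dual Verification

Let $\Theta\le1-1/\log n$, and suppose (5), (14) and the conclusion of Lemma 7 hold. Put $W^*=W-\mathcal G\bar Y$, so that $E+W^*=\mathcal G(E-\bar Y)$. Then $W^*Q=0$ and $\|W^*\|\le1-1/(3\log n)$.

For a feasible direction $H\ne0$, (11) and Lemma 7 give
$$\langle E,AH\rangle=-\langle W^*,\mathcal BH\rangle+O(n^{-50})\|H\|_F .$$
By (5), the derivative (3) is at least
$$\frac{\|\mathcal BH\|_*}{3\log n}-O(n^{-50})\|H\|_F>0 .$$
By convexity, $X_0$ is the unique solution. This proves Theorem 2. ∎

## Appendix D. Proofs of the Remaining Results

*Proof of Proposition 1.* Fix an orthonormal basis $U$ of the range of $AL$. By rotation invariance of $G$, we have $E=UV^T$ with $V$ a uniformly random orthonormal frame. We may take $V$ to be the first $r$ columns of a Haar matrix in $SO(d)$.

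(a) Each entry of $E^TT_kE=V(U^TT_kU)V^T$ is a $2$-Lipschitz function of that Haar matrix, and the mean of $E^TT_kE$ is $\gamma_kI$. Such a function deviates from its mean by $\epsilon$ with probability at most $2e^{-cd\epsilon^2}$, for an absolute $c>0$ [19, Ch. 5]. Take a union bound over at most $n^3$ choices of $(k,j,j')$.

(b) Fix a pixel $i$ with $U^TAe_i\ne0$. With probability tending to one, fewer than $r$ of its entries are observed. The corresponding rows of $V$ then span a proper subspace of $\mathbb R^r$ with a rotation-invariant law. Almost surely, this subspace does not contain $U^TAe_i$.

Choose $c$ orthogonal to it with $\langle c,U^TAe_i\rangle<0$. The direction $H=e_i(Vc)^T$ is feasible and has $\mathcal BH=0$, so (3) is negative. ∎

*Proof of Corollary 1.* Fix $p\in(\delta,1)$, and choose $\eta$ so that Assumption 1 holds for large $n$. Theorem 1 gives
$$\delta(1+c_-\rho)-o(1)\le\Theta\le\delta(1+c_+\rho)+o(1).$$
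The inequality $\delta(1+c_0\rho)>1$ is equivalent to $p<p_\rho(\delta)$. This gives failure for $\delta<p<p_\rho(\delta)$ by Theorem 2. Failure persists when samples are removed, which covers smaller $p$.

If $b$ is not constant, Jensen's inequality is strict, so $\lim_nc_->c_0$. Continuity in $p$ completes (a).

For (b), put $1-p=t(1-\delta)^2$ with $t>0$, and choose $\tau$ with $(1+\tau)t\rho<1$. For $\delta$ near one, Theorem 1(c) gives
$$\Theta\le\delta+(1+\tau)t\rho\,\delta(1-\delta)+o(1),$$
whose limit is below one. Recovery persists when samples are added. ∎

*Proof of Theorem 3.* Write $L=\Sigma_S^{1/2}G'$, where $\Sigma_S$ is the convolution with symbol $S$ and $G'$ is standard Gaussian. Let $B\succeq0$ have bounded norm. Since $r=o(n)$, the scalar Bernstein inequality on a $1/4$-net of size $9^r$ gives
$$\|G'^TBG'-(\operatorname{tr}B)I\|=o(n)$$
with probability tending to one. Hence, in spectral norm,
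$$\frac1nL^TA^TAL\to\Big(\int bS\Big)I,\qquad\frac1nL^T(A^TA)^2L\to\Big(\int b^2S\Big)I .$$
The rows of $AL$ are Gaussian and have norms $O(\sqrt r)$, so $\max_i\|U^Te_i\|=O(\sqrt{r/n})$. With Proposition 1(a), Corollary 1 applies. Its parameter, written in a form that does not depend on the scaling of $b$, is
$$\rho=\frac{\int b^2S}{\int bS\int b}.$$

Work in $L^2(S\,d\xi)$ with $f=1$ and $g=1/S$. Then $\langle f,g\rangle=1$, $\ \|f\|\|g\|=\sqrt\kappa$, and
$$\frac1\rho=\frac{\langle b,f\rangle\langle b,g\rangle}{\|b\|^2}.$$
This is the Rayleigh quotient of $\frac12(f\otimes g+g\otimes f)$. The largest eigenvalue of that operator is $\frac12(\langle f,g\rangle+\|f\|\|g\|)=1/\rho_*$, with eigenvector $f/\|f\|+g/\|g\|\propto b_*$. (This is Buzano's inequality.)

So $\rho\ge\rho_*$ for every kernel. Since $p_\rho(\delta)$ increases with $\rho$, Corollary 1(a) gives (a). The second statement of (a) uses $1-\delta+\rho_*\delta\ge\rho_*$, which holds because $\kappa\ge1$.

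The function $\sqrt{b_*}$ is continuous and even. By Fejér's theorem, it is a uniform limit of symbols of real finite kernels, and their values of $\rho$ tend to $\rho_*$. Choose one with $t<1/\rho$ and apply Corollary 1(b). ∎
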